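# Retry Policy Gradients with Heavy Tails Converge Globally

Claude

*Autonomous unpublished manuscript*

## Abstract

Retry objectives such as ReMax score a policy by the best of $M$ sampled actions. In continuous action spaces they are known to increase a small policy scale away from stationary points, but it has been open whether this exploration suffices to find an optimal policy. We show that the answer depends on the tails of the policy. For Student-$t$ noise with $\nu$ degrees of freedom, stochastic gradient ascent on ReMax with a small constant step size converges almost surely to the global maximizer of every smooth reward with a non-degenerate optimum **if and only if $2/M<\nu<2$**. This window is empty without retries, and Gaussian policies fail for every $M$. Inside the window, the learned scale satisfies $\mathbb E[\sigma_t^{-2}]=O(t)$ for arbitrary smooth critics, so every region of the action space is tried polynomially often. For $M\ge2$ and $1<\nu<2$, we prove that a ReMax actor–critic converges almost surely to the optimal deterministic policy in discounted MDPs with continuous states and actions. We assume state coverage, an asymptotically accurate critic, and a representable optimal policy. We need no concavity, entropy bonus, variance floor, or annealing schedule. In bilinear models, a least-squares critic fitted to the policy's own actions is accurate enough with five retries.

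## 1 Introduction

A continuous-control agent that learns its own noise level faces two conflicting demands. The noise must vanish for the policy to become optimal, and it must not vanish while a better action remains undiscovered. Entropy regularization, as in Soft Actor-Critic (Haarnoja et al., 2018), meets the second demand by giving up the first.

The ReMax objective (Nishimori et al., 2026) might meet both. It credits a policy with the best of $M$ sampled actions, which rewards variability and keeps the optimal deterministic policy optimal. Nishimori and Parmas (2026) brought it to continuous control with the ReMax Actor-Critic (ReMAC). For a Gaussian policy and a fixed critic, they proved that the gradient increases a small scale whenever the mean is not stationary, and they bounded the gradient for strongly convex costs. Neither result applies at a suboptimal local maximum, where exploration is most needed. They left non-concave critics and the coupled actor–critic dynamics open.

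We address both by replacing the Gaussian noise with Student-$t$ noise of tail index $\nu$. The decisive condition is

$$
2/M<\nu<2. \tag{1}
$$

It says that one noise sample has infinite variance, while the smallest of $M$ samples has finite variance. The first property lets distant, better actions reopen a collapsed policy. The second lets the policy settle once no better action exists. Having both requires $M\ge2$.

**Contributions.** We first prove that, under (1), a small scale grows at every suboptimal action, including local maxima (Proposition 1). This gives an exploration guarantee that does not depend on the critic's accuracy (Theorem 1). Our main result is almost sure convergence of the actor–critic to the globally optimal policy from every initialization (Theorem 2), including with a learned critic (Corollary 1). We then show that (1) is necessary already for a single state (Theorem 3). Finally, for a single state, a large finite retry budget removes every spurious stationary point (Theorem 4).

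## 2 Related Work

**Global convergence of policy gradients.** With finitely many actions, softmax policy gradients with constant step sizes converge almost surely to an optimal policy without regularization (Mei et al., 2023; 2024; Robertson et al., 2025). With continuous actions, global guarantees typically rely on linear-quadratic structure (Fazel et al., 2018), closure under policy improvement together with a benign one-step problem (Bhandari and Russo, 2024), or gradient domination (Montenegro et al., 2024). These conditions exclude poor local maxima. To our knowledge, Theorem 2 is the first continuous-action counterpart of the finite-action results that allows them.

**Heavy-tailed search.** Bedi et al. (2024) proposed heavy-tailed policies as a route to persistent exploration. For the standard objective they proved convergence to stationarity and a preference for wide peaks. Theorem 3 shows that heavy tails alone do not give global convergence. Cauchy noise has also been studied in evolution strategies (Hansen et al., 2006; Wierstra et al., 2014), where step-size adaptation can cause premature convergence (Rudolph, 2001). Annealed gradient methods converge globally under a prescribed noise schedule (Gelfand and Mitter, 1991). Here the schedule is produced by the objective's own gradient.

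**Retry-based objectives.** The closest work is Nishimori and Parmas (2026), whose pathwise update we analyze. We also use the device of comparing one sample with the best of the others (Tang et al., 2025; Nishimori et al., 2026). Tong et al. (2026) study regret when ReMax is maximized exactly under a posterior over finitely many arms. Poiani et al. (2026) study max@$k$ as the evaluation criterion, whereas our criterion is the ordinary return.

## 3 Preliminaries

**Reinforcement learning.** We consider an MDP with a compact metric state space $\mathcal S$, actions in $\mathbb R^d$, reward $r$, and discount $\gamma\in[0,1)$. Transitions have a density $P(s'\mid s,a)$ with respect to a finite Borel measure. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions and $\operatorname{gap}(\pi)=\|V^*-V^\pi\|_\infty$.

For $f\in C^2(\mathbb R^d)$, define

$$
\|f\|_\star=\sup_a\max\big\{|f|,\ \|\nabla f\|,\ \|\nabla^2f\|,\ |a^\top\nabla f|,\ \|\nabla^2f\,a\|,\ |a^\top\nabla^2f\,a|\big\}.
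$$

This norm is finite for $f(a)=\tilde f(\tanh a)$ with any $\tilde f\in C^2([-1,1]^d)$. Our actions can therefore be read as the pre-squash actions of ReMAC.

## 4 Heavy-Tailed ReMax and its Gradient Estimation

Let $\xi\in\mathbb R^d$ have density proportional to $(1+\|\xi\|^2)^{-(d+\nu)/2}$, where $\nu>0$. The policy plays $\mu_\theta(s)+\sigma\xi$. Its scale $\sigma\in(0,1]$ is shared across states, and its location is $\mu_\theta(s)=F(s)\theta$. The feature matrix $F$ is continuous with $\|F(s)\|\le1$, and $\theta$ lies in a compact convex set $\Theta$.

For an action-value function $q$ and a location $\mu$, the ReMax objective is

$$
J^M(\mu,\sigma)=\mathbb E\Big[\max_{m\le M}q(A_m)\Big],\qquad A_m=\mu+\sigma\xi_m,
$$

with independent $\xi_m$. Let $A$ be the best sample. The pathwise estimators of $\nabla_\mu J^M$ and $\partial_{\log\sigma}J^M$ are

$$
g=\nabla q(A),\qquad u=g^\top(A-\mu).
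$$

Both are bounded when $\|q\|_\star$ and $\|\mu\|$ are bounded, despite the heavy tails.

At iteration $t$, the agent has a policy $\pi_t$ and a critic $Q_t$, both determined by the past. It draws a fresh state $s_t\sim\rho$ and computes $g_t,u_t$ with $q=Q_t(s_t,\cdot)$ and $\mu=\mu_{\theta_t}(s_t)$. With a constant step size $\eta$, it updates

$$
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta F(s_t)^\top g_t\big),\qquad
\log\sigma_{t+1}=\min\{0,\ \log\sigma_t+\eta u_t\}. \tag{2}
$$

Only the first sample $A_1$, an ordinary draw from $\pi_t$, is executed. This is the ReMAC actor with $M$ action samples, plain stochastic gradient ascent, a shared scale, and a different noise law.

## 5 Gradient Analysis

### 5.1 Behavior at a local maximum

We begin with a heuristic. Let $\mu$ be a non-degenerate local maximizer of $q$, and suppose $M\ge2$ and $M\nu>2$. For small $\sigma$,

$$
J^M(\mu,\sigma)-q(\mu)\approx c\,\sigma^\nu\int\frac{(q(a)-q(\mu))_+}{\|a-\mu\|^{d+\nu}}\,da-C\sigma^2.
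$$

The first term comes from one distant sample. It contains a positive part because a poor distant sample loses to a nearby one. For $M=1$ this protection is absent, and the term can be negative. The second term is the cost of local noise. When $\nu<2$, the first term dominates unless $\mu$ is globally optimal.

### 5.2 Theoretical results

In this subsection, $\|q\|_\star\le L$ and $\|\mu\|\le R$. Constants depend only on $d,\nu,M,L,R$ and on any indicated subscript.

**Entropy increase at every suboptimal action.** The following statement holds uniformly over critics and locations.

**Proposition 1 (Global Entropy Increase).** Assume (1).

(a) For all $\sigma\le1$, we have $\mathbb E[u]\ge c\,\mathbb E[u^2]-C\sigma^2$.

(b) Let $\Delta>0$. If $q(a)\ge q(\mu)+\Delta$ for some $\|a\|\le R$, then $\mathbb E[u]\ge c_\Delta\sigma^\nu$ for all $\sigma\le\sigma_\Delta$.

App. A.1 contains the proof. Part (b) makes the heuristic rigorous. Part (a) shows that, up to order $\sigma^2$, any noise in the scale update comes with a proportional upward drift.

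**Persistent exploration.** Part (a) limits how quickly any critic can collapse the policy.

**Theorem 1 (Exploration under Arbitrary Critics).** Assume (1). Let $q_t$ and $\mu_t$ satisfy the bounds above and be chosen in any way before the noise of iteration $t$ is drawn. Update $\sigma_t$ as in (2). There is $\eta_0>0$ such that, for $\eta\le\eta_0$ and all $t$,

$$
\mathbb E[\sigma_t^{-2}]\le\sigma_0^{-2}+C\eta t.
$$

Almost surely, $\sigma_t\ge t^{-1/2}/\log t$ for all large $t$, and each ball in $\mathbb R^d$ contains $\Omega(T^{1-\nu/2}/\log^\nu T)$ of the first $T$ executed actions.

The proof is in App. A.2. The locations and critics may come from neural networks or from an adversary, provided the bounds hold. Theorem 2 shows that the exponent $1/2$ is sharp.

## 6 Convergence of the ReMax Actor-Critic

### 6.1 Global convergence

**Setup and assumptions.** We return to the full iteration (2).

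**Assumption 1 (Smoothness).** The functions $r$, $P$, and their first two action derivatives are jointly continuous. The norms $\|r(s,\cdot)\|_\star$ and $\|P(s'\mid s,\cdot)\|_\star$ are uniformly bounded.

**Assumption 2 (Representable, non-degenerate optimum).** There are $\theta^*\in\operatorname{int}\Theta$ and $\lambda>0$ such that $a^*(s)=F(s)\theta^*$ satisfies, for all $s,a$,

$$
Q^*(s,a^*(s))-Q^*(s,a)\ge\lambda\min\{1,\|a-a^*(s)\|^2\}.
$$

**Assumption 3 (State coverage).** The distribution $\rho$ has full support, and $\mathbb E_\rho[F^\top F]\succ0$.

**Assumption 4 (Critic accuracy).** The norms $\|Q_t(s,\cdot)\|_\star$ are bounded by a constant $L$. For some $p\in(2,M\nu)$, the errors $\varepsilon_t=\sup_s\|Q_t(s,\cdot)-Q^{\pi_t}(s,\cdot)\|_\star$ satisfy $\sum_t\varepsilon_t^p<\infty$ almost surely.

The action values may have arbitrarily many local maxima, saddles, and plateaus. Only the optimal policy must be representable. Assumption 4 admits any polynomial rate of critic convergence if $M$ is large enough.

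**Theorem 2 (Global Convergence).** Assume Assumptions 1–4, and suppose that either

- $M\ge2$ and $1<\nu<2$, or
- $\gamma=0$ and (1) holds.

There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every initialization in $\Theta\times(0,1]$, almost surely

$$
\theta_t\to\theta^*,\qquad\sigma_t\to0,\qquad\operatorname{gap}(\pi_t)\to0.
$$

If $Q_t=Q^{\pi_t}$, then almost surely, with constants that may depend on the run,

$$
\sigma_t\asymp t^{-1/2},\qquad
\sum_{t\le T}\operatorname{gap}(\pi_t)\asymp T^{1-\nu/2},\qquad
\sum_{t\le T}\operatorname{gap}(\mu_{\theta_t})=O(\log T).
$$

Here $\mu_{\theta_t}$ is viewed as a deterministic policy.

App. B.1 contains the proof. The difficulty is that the critic evaluates single draws while the actor optimizes the best draw, so an update need not improve the return. We work instead with the potential

$$
\Phi=\log\sigma+\tfrac12\|\theta-\theta^*\|^2.
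$$

The current location cancels when the two updates in (2) are added, which leaves

$$
\Phi_{t+1}-\Phi_t\le X_t:=\eta\,g_t^\top\big(A-a^*(s_t)\big)+\tfrac12\eta^2\|g_t\|^2. \tag{3}
$$

We use (3) to show that the optimum captures nearby iterates, and that it can be reached from any policy whose scale is not too small. Proposition 1 returns a collapsed suboptimal policy to such a scale.

**A learned critic.** Theorem 1 supplies the data needed for Assumption 4. Consider a bilinear model in the style of Yang and Wang (2020):

$$
r(s,a)=\psi(s,a)^\top\vartheta,\qquad P(s'\mid s,a)=\psi(s,a)^\top W\chi(s').
$$

The finitely many known features $\psi$ are linearly independent and as smooth as in Assumption 1. The finitely many known features $\chi$ are continuous and orthonormal for the reference measure. The unknown pair $(\vartheta,W)$ lies in a known closed ball.

After each executed action, the agent observes the next state $s_t'$ and a reward with bounded, conditionally centered noise. It regresses the rewards and $\chi(s_t')$ on $\psi$ by least squares over all past data. It projects the estimate onto the compact convex set of coefficients in the ball that define a transition density. The critic $Q_t$ is the action value of $\pi_t$ in this fitted model.

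**Corollary 1 (Convergence with a Learned Critic).** Assume Assumptions 2 and 3, $1<\nu<2$, and $M\nu(2-\nu)>4$. For all sufficiently small $\eta$, this critic satisfies Assumption 4, and $\operatorname{gap}(\pi_t)\to0$ almost surely.

For example, $\nu=5/4$ and $M=5$ suffice. The proof is in App. B.2.

### 6.2 Necessity of retries and heavy tails

The *fixed-state setting* has one state, $\gamma=0$, $\mu=\theta$, and the exact critic $Q_t=r$.

**Theorem 3 (Failure outside the Window).** Consider the fixed-state setting in any dimension.

(a) Suppose that $M=1$, or $\nu\ge2$, or the noise is Gaussian. There are $r$ and $\Theta$ satisfying Assumptions 1 and 2, with $V^*=2$, such that the following holds for all sufficiently small $\eta$ and every initialization. With positive probability, $\sigma_t\to0$ and $\limsup_tV^{\pi_t}\le1$.

(b) Suppose that $M\nu\le2$. For every problem satisfying Assumptions 1 and 2 and all sufficiently small $\eta$, the event $(\mu_t,\sigma_t)\to(a^*,0)$ has probability zero.

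The proof is in App. B.3. In (a), the policy collapses on an inferior peak. In (b), a converging run would contain infinitely many steps at which all $M$ samples are distant, and each would displace the location. Together with Theorem 2, this shows that (1) is exactly the condition for almost sure convergence on all fixed-state problems.

### 6.3 Effect of a large retry budget

Theorem 2 uses sampling noise to cross barriers. With enough retries, the expected gradient alone suffices.

**Theorem 4 (No Spurious Stationary Points).** Consider the fixed-state setting under Assumptions 1 and 2, with $0<\nu<2$. There is $M_0$ such that, for $M\ge M_0$, the objective $J^M$ has a feasible direction with positive derivative at every point of $\Theta\times(0,1]$. Every trajectory of the projected gradient flow in $(\mu,\log\sigma)$ satisfies $(\mu,\sigma)\to(a^*,0)$.

The proof, in App. B.4, shows that it always helps either to enlarge the scale or to contract the whole policy toward $a^*$.

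## 7 Conclusion

Retries can replace an entropy bonus, with a global guarantee, when the policy has suitable tails. Under (1), the scale recovers from premature collapse and decays slowly enough to keep sampling every region of actions. For a single state, the condition is both necessary and sufficient for almost sure convergence on every problem.

**Limitations and future work.** The rates in Theorem 2 are asymptotic, and our argument gives no useful bound on the time needed to reach the optimal basin. Some exponential dependence on $d$ is unavoidable for general smooth rewards (Nemirovski and Yudin, 1983). The thresholds $\eta_0$ and $M_0$ depend on the problem. Since we assume state coverage, the results concern exploration of actions and do not establish deep exploration. We leave open state-dependent scales, convergence with nonlinear locations or Adam, and the range $2/M<\nu\le1$ when $\gamma>0$. We have not evaluated the method empirically.

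## A Proofs of the Results in Sec. 5

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they do not depend on $t$, on $\eta\le1$, or on the current iterate. We write $\mathbb E_t,\mathbb P_t$ for conditioning on the history before iteration $t$.

We use two properties of the noise. First, $\mathbb P(\|\xi\|>y)\asymp y^{-\nu}$ for $y\ge1$, so the minimum of $n$ independent norms has finite moments of every order below $n\nu$. Second, for bounded $a,\mu$ and $\sigma\le1$, the density of $\mu+\sigma\xi$ satisfies

$$
\pi(a)=c_{d,\nu}\,\sigma^\nu(\sigma^2+\|a-\mu\|^2)^{-(d+\nu)/2}\ge c\sigma^\nu. \tag{4}
$$

We also use three martingale facts (Williams, 1991, Chs. 12 and 14), each valid almost surely.

- *Conditional Borel–Cantelli.* If each event $E_t$ is determined by the end of iteration $t$, then $\sum\mathbf 1_{E_t}$ and $\sum\mathbb P_t(E_t)$ are both finite or both infinite. In the second case, the ratio of their partial sums tends to one.
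- *Lévy's zero–one law.* $\mathbb P_t(E)\to\mathbf 1_E$ for every event $E$ determined by the run.
- A martingale with bounded increments converges on the event that its conditional variances are summable.

Ties need no separate assumption. The gradient of $q$ vanishes almost everywhere on each level set, so a sample involved in a tie has zero gradient almost surely. The sampled maximum is therefore almost surely differentiable in $(\mu,\log\sigma)$, and dominated convergence shows that $g$ and $u$ are unbiased.

### A.1 Proof of Proposition 1

*Step 1: radial form.* Condition on $\xi_2,\dots,\xi_M$ and let $Y=\max_{m\ge2}q(A_m)$. For $\omega$ uniform on the unit sphere, put

$$
\varphi(y)=q(\mu+y\omega),\qquad h(y)=\mathbb E_\omega(\varphi(y)-Y)_+.
$$

The radius $\sigma\|\xi_1\|$ has density $k(y)/y$, where $k(y)=c_0\sigma^\nu y^d(\sigma^2+y^2)^{-(d+\nu)/2}$. By symmetry among the samples, $\mathbb E[u]=M\mathbb E[I_1]$ and $\mathbb E[u^2]=M\mathbb E[I_2]$, where

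$$
I_1=\int_0^\infty kh'\,dy,\qquad
I_2=\mathbb E_\omega\int_0^\infty k\,y\varphi'\,\big((\varphi-Y)_+\big)'\,dy.
$$

Let $y_0=2\sigma\sqrt{d/\nu}$. We have $k\le c_0\sigma^\nu y^{-\nu}$ everywhere and $k\ge c$ on $[y_0/2,y_0]$. Since $-yk'/k=(\nu y^2-d\sigma^2)/(\sigma^2+y^2)$, we also have

$$
-k'\asymp k/y\asymp\sigma^\nu y^{-1-\nu}\qquad\text{for }y\ge y_0.
$$

For each $\omega$, the function $(\varphi(y)-Y)_++Ly^2/2$ is a maximum of two convex functions on $\mathbb R$. Its average $H(y)=h(y)+Ly^2/2$ is convex and even, hence nondecreasing for $y\ge0$. Define

$$
\delta=\sqrt{y_0^2+h(y_0)},\qquad
I_{\rm near}=H(y_0)-H(y_0/2),\qquad
I_{\rm tail}=\int_\delta^\infty(-k')h\,dy.
$$

Then $y_0\le\delta\le C$ and $I_{\rm near},I_{\rm tail}\ge0$.

*Step 2: the first moment.* Since $h'=H'-Ly$, $H'\ge0$, and $k$ decreases on $[y_0,\delta]$,

$$
\int_0^\delta kh'\ge cI_{\rm near}+k(\delta)\big(h(\delta)-h(y_0)\big)-C\sigma^\nu\delta^{2-\nu}.
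$$

Integration by parts gives $\int_\delta^\infty kh'=I_{\rm tail}-k(\delta)h(\delta)$. Using $h(y_0)\le\delta^2$, we obtain

$$
I_1\ge cI_{\rm near}+I_{\rm tail}-C\sigma^\nu\delta^{2-\nu}. \tag{5}
$$

*Step 3: the second moment.* The interval $[0,\delta]$ contributes at most $L^2\int_0^\delta yk\le C\sigma^\nu\delta^{2-\nu}$ to $I_2$. On $[\delta,\infty)$ we integrate by parts. The bounds on $\|q\|_\star$ and $\|\mu\|$ give $|y\varphi'|+|y^2\varphi''|\le C$, so $|(ky\varphi')'|\le C(-k')$. The boundary term is at most $Lk(\delta)\delta h(\delta)$, and $h(\delta)\le\delta^2+L\delta\le C\delta$. Hence

$$
I_2\le CI_{\rm tail}+C\sigma^\nu\delta^{2-\nu}. \tag{6}
$$

*Step 4: part (a).* Let $G=\|\nabla q(\mu)\|$ and $\tilde\zeta=\min_{m\ge2}\|\xi_m\|$. Taylor's theorem gives $Y\ge q(\mu)-G\sigma\tilde\zeta-L\sigma^2\tilde\zeta^2/2$, and therefore

$$
\delta^2\le C(\sigma G+\sigma^2)(1+\tilde\zeta)^2.
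$$

The condition $M\nu>2$ is equivalent to $2-\nu<(M-1)\nu$, so $\mathbb E[\tilde\zeta^{2-\nu}]<\infty$. By Young's inequality, for any $\kappa>0$,

$$
\sigma^\nu\mathbb E[\delta^{2-\nu}]\le C\sigma^\nu(\sigma G+\sigma^2)^{1-\nu/2}\le\kappa\sigma G+C_\kappa\sigma^2. \tag{7}
$$

On the event $\max_{m\ge2}\|\xi_m\|\le\kappa_0\le1$, Taylor's theorem also gives

$$
|h(y)-yG\,\mathbb E(\omega_1)_+|\le\kappa_0\sigma G+C\sigma^2\qquad(0\le y\le y_0).
$$

For a small fixed $\kappa_0$, this yields $I_{\rm near}\ge c\sigma G-C\sigma^2$ on an event of fixed positive probability. Since $I_{\rm near}\ge0$ always, $\mathbb E[I_{\rm near}]\ge c\sigma G-C\sigma^2$. Combining (5), (6), and (7) with small $\kappa$ proves (a).

*Step 5: part (b).* On the ball of radius $\Delta/(4L)$ about $a$, we have $q\ge q(\mu)+3\Delta/4$. This ball is at distance at least $3\Delta/(4L)$ from $\mu$. Consider the event

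$$
\|\xi_2\|\le1,\qquad \sigma\|\xi_m\|\le\Delta/(2L)\ \text{ for all }m\ge3.
$$

For small $\sigma$, its probability is at least $c(1-C_\Delta\sigma^\nu)^M$. On it, $Y\le q(\mu)+\Delta/2$ and $\delta\le C\sqrt\sigma$, so the ball contributes at least $c_\Delta\sigma^\nu$ to $I_{\rm tail}$. By (5) and (7),

$$
\mathbb E[u]\ge M\sigma^\nu\Big[c_\Delta(1-C_\Delta\sigma^\nu)^M-C\sigma^{1-\nu/2}\Big]. \tag{8}
$$

This proves (b). Since $\tilde\zeta$ decreases with $M$, the constants in (8) and its range of validity in $\sigma$ can be chosen uniformly over $M>2/\nu$. ∎

### A.2 Proof of Theorem 1

Since $u$ is bounded, $\mathbb E[e^{-b\eta u}]\le1-b\eta\mathbb E[u]+Cb^2\eta^2\mathbb E[u^2]$ for $0<b\le2$. By Proposition 1(a), $\mathbb E[u]+C\sigma^2$ dominates both $c\,\mathbb E[u^2]$ and $(\mathbb E[u])_+$. For small $\eta$, it follows that

$$
\mathbb E[e^{-b\eta u}]\le1-\tfrac12b\eta\,(\mathbb E[u])_++C\eta\sigma^2. \tag{9}
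$$

When the cap in (2) is active, $\sigma_{t+1}^{-2}=1$ and $\sigma_t^{-2}e^{-2\eta u_t}\ge1-C\eta$. Thus $\sigma_{t+1}^{-2}\le\sigma_t^{-2}e^{-2\eta u_t}+C\eta$ in every case. Taking $b=2$ in (9) gives

$$
\mathbb E_t[\sigma_{t+1}^{-2}]\le\sigma_t^{-2}+C\eta,
$$

which proves the first claim.

The process $\sigma_t^{-2}+C\eta(T-t)$, $t\le T$, is a nonnegative supermartingale. Its maximal inequality gives

$$
\mathbb P\Big(\max_{t\le2^{j+1}}\sigma_t^{-2}>2^j(j\log2)^2\Big)=O(j^{-2}).
$$

The almost sure bound on $\sigma_t$ follows from the Borel–Cantelli lemma. By (4), the executed action falls in a given ball with conditional probability at least $c\sigma_t^\nu$. Conditional Borel–Cantelli gives the count. ∎

## B Proofs of the Results in Sec. 6

Enlarge $L$ so that it also bounds $\|Q^\pi(s,\cdot)\|_\star$ and $\|Q^*(s,\cdot)\|_\star$. This is possible by Assumption 1 and the boundedness of the values. For the same reason, the functions $Q^\pi$ are uniformly equicontinuous on compact subsets of $\mathcal S\times\mathbb R^d$. By compactness and full support, state balls of any fixed radius have $\rho$-mass bounded below.

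We omit the index $t$ on current quantities and write

$$
D=\|\theta-\theta^*\|,\qquad w=D+\sigma,\qquad x=\mu_\theta(s)-a^*(s),\qquad z=A-a^*(s).
$$

Then $\|x\|\le D$ and $\mathbb E_\rho\|x\|^2\ge cD^2$. Assumptions 1 and 2 give

$$
V^*(s)-Q^*(s,a)\asymp\min\{1,\|a-a^*(s)\|^2\}. \tag{10}
$$

They also give $\delta_0\in(0,1]$ such that $\nabla_a^2Q^*(s,a)\preceq-\lambda I$ whenever $\|a-a^*(s)\|\le\delta_0$.

**Lemma 1 (Values).** Let $\nu<2$. For every policy $\pi$ in the class, including those with $\sigma=0$,

$$
\operatorname{gap}(\pi)\asymp D^2+\sigma^\nu,\qquad
\sup_s\|Q^\pi(s,\cdot)-Q^*(s,\cdot)\|_\star\le C\gamma\operatorname{gap}(\pi).
$$

Moreover, some state satisfies $Q^\pi(s,a^*(s))-V^\pi(s)\ge c\operatorname{gap}(\pi)$.

*Proof.* The performance-difference identity (Kakade and Langford, 2002) has the two forms

$$
V^*-V^\pi=(I-\gamma P^\pi)^{-1}\big(V^*-\mathbb E_{a\sim\pi}Q^*(\cdot,a)\big)
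=(I-\gamma P^{a^*})^{-1}\big(Q^\pi(\cdot,a^*(\cdot))-V^\pi\big),
$$

where $P^\pi$ is the state transition operator under $\pi$. The first form and (10) show that $\operatorname{gap}(\pi)\asymp\sup_s\mathbb E\min\{1,\|x+\sigma\xi\|^2\}$. By the symmetry and tail behavior of $\xi$, this is of order $D^2+\sigma^\nu$. The second form gives the claimed state. The norm bound follows from $Q^*-Q^\pi=\gamma\int P\,(V^*-V^\pi)$ and Assumption 1. ∎

Let $\zeta=\min_{m\le M}\|\xi_m\|$ and $v^2=\sigma^2+\mathbb E\min\{1,\sigma^2\zeta^2\}$. If $M\nu>2$, then $v\asymp\sigma$.

**Lemma 2 (Local Drift).** Assume Assumptions 1–3 and $\|Q_t(s,\cdot)\|_\star\le L$. Suppose $\gamma=0$ or $1<\nu<2$. There are constants $\delta_1,K_1,K_2>0$, independent of $\eta$, such that the following hold for $w\le\delta_1$ and small $\eta$. The projection and the cap in (2) are inactive, and:

(i) If $\varepsilon=0$, then $\Psi=\Phi-K_1D^2$ satisfies $\mathbb E_t[\Psi_{t+1}]\ge\Psi-C\eta v^2$.

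(ii) For a fixed $p\in(2,M\nu)$, we have $\mathbb E_t[X]\le\eta(-cw^2+C\varepsilon^2)$, and $\Lambda=D^p+K_2e^{(p-2)\Phi}$ satisfies

$$
\mathbb E_t[\Lambda_{t+1}]\le\Lambda-c\eta w^p+C\eta\varepsilon^p.
$$

*Proof.* The projection and the cap are inactive because the steps are $O(\eta)$ and $\theta^*$ is interior. Let

$$
\beta=\sup_s\|Q_t(s,\cdot)-Q^*(s,\cdot)\|_\star,\qquad Z=\min\{1,\|z\|\}.
$$

Then $\beta\le2L$ and $\beta\le\varepsilon+o(w)$, uniformly as $w\to0$. The latter is immediate for $\gamma=0$ and follows from Lemma 1 for $1<\nu<2$.

*Step 1: the size of the selected error.* Let $A_j$ be the sample nearest to $\mu_\theta(s)$, and let $Z_j=\min\{1,\|A_j-a^*(s)\|\}$. Since $Q_t(s,A)\ge Q_t(s,A_j)$, (10) gives $\lambda Z^2\le CZ_j^2+2\beta(Z+Z_j)$. Thus $Z\le C(Z_j+\beta)$. Together with $\nabla_aQ^*(s,a^*(s))=0$ and the norm bounds, this yields

$$
Z\le C\min\{1,D+\sigma\zeta+\beta\},\qquad
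\|g\|\le C(Z+\beta),\qquad
|g^\top z|\le C(Z^2+\beta^2). \tag{11}
$$

With probability bounded below, all samples satisfy $\|\xi_m\|\ge1$ and $\xi_m^\top x\ge0$. In that case $\|z\|^2\ge\|x\|^2+\sigma^2$, so

$$
\mathbb E_t[Z^2]\ge cw^2. \tag{12}
$$

*Step 2: the location.* For $D\le\delta_0$, we claim that

$$
\mathbb E_t[g^\top x]\le-cD^2+C(v^2+\beta^2). \tag{13}
$$

By (11), $\mathbb E_t\|g\|^2\le C(D+v+\beta)^2$. For any fixed $K\ge1$, this proves (13) when $D\le K(v+\beta)$.

Suppose instead that $D>K(v+\beta)$, and let $g^*=\nabla_aQ^*(s,\mu_\theta(s))$. Then $x^\top g^*\le-\lambda\|x\|^2$. Splitting on whether $\max_m\|\xi_m\|\le\sqrt K$ and applying Cauchy–Schwarz gives

$$
\mathbb E_t\|g-g^*\|\le D\Big(LK^{-1/2}+K^{-1}+C\,\mathbb P\big(\max_m\|\xi_m\|>\sqrt K\big)^{1/2}\Big).
$$

Choosing $K$ large proves (13).

Expand $D_{t+1}^2$ and absorb the $o(w^2)$ and $O(\eta^2)$ terms. This gives

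$$
\mathbb E_t[D_{t+1}^2]\le(1-c\eta)D^2+C\eta(v^2+\varepsilon^2).
$$

Since the projection and the cap are inactive, $\Phi_{t+1}-\Phi\ge\eta g^\top z$. For $\varepsilon=0$, its expectation is at least $-C\eta(D^2+v^2)$ by (11). A large $K_1$ proves (i).

*Step 3: the potential.* Now let $2<p<M\nu$. Then $\mathbb E[\zeta^p]<\infty$, so (11) gives

$$
\mathbb E_t[Z^p+\|g\|^p]\le C(w+\varepsilon)^p. \tag{14}
$$

We also have $g^\top z\le-cZ^2+CZ^p+C\beta^2$. For $\|z\|\le\delta_0$ this follows from local concavity, and otherwise from the boundedness of $g^\top z$. Recall that $Z$, $\beta$, and $\varepsilon$ are bounded. For small $\delta_1$ and $\eta$, (11), (12), and (14) therefore imply

$$
\mathbb E_t[X]\le\eta(-cw^2+C\varepsilon^2),\qquad
\mathbb E_t[X^2]\le C\eta^2(w^2+\varepsilon^2).
$$

The variable $X$ is bounded and $e^{(p-2)\Phi}\asymp\sigma^{p-2}$. By (3), a second-order expansion, and Young's inequality,

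$$
\mathbb E_t[e^{(p-2)\Phi_{t+1}}]\le e^{(p-2)\Phi}(1-c\eta w^2+C\eta\varepsilon^2)
\le e^{(p-2)\Phi}-c\eta\sigma^p+C\eta\varepsilon^p.
$$

A second-order expansion of $\|\cdot\|^p$, with (13), (14), and Young's inequality, gives

$$
\begin{aligned}
\mathbb E_t[D_{t+1}^p]&\le D^p+p\eta D^{p-2}\mathbb E_t[g^\top x]+C\eta^2(w+\varepsilon)^p\\
&\le(1-c\eta)D^p+C\eta(\sigma^p+\varepsilon^p).
\end{aligned}
$$

Adding these bounds with a large weight $K_2$ proves (ii). ∎

### B.1 Proof of Theorem 2

We prove that $\mathcal C=\{\sum_tw_t^p<\infty\}$ has probability one. Convergence of the gap then follows from Lemma 1.

In Steps 1–3 we work after a fixed time $n$ and assume that $\sum_{t\ge n}\varepsilon_t^p\le\bar\varepsilon^{\,p}$ on every run. The constant $\bar\varepsilon>0$ is chosen last and may depend on $\eta$. Step 4 removes this assumption.

*Step 1: capture.* Let $\Lambda_{\min}=\inf_{w>\delta_1}\Lambda>0$. Choose $\delta_2>0$, independent of $\eta$, so that $\Lambda\le\Lambda_{\min}/4$ on

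$$
\mathcal B=\{D\le\delta_2,\ \sigma\le\delta_2\}.
$$

Suppose the iterate is in $\mathcal B$ at a stopping time $t_0\ge n$. By Lemma 2(ii), the process

$$
\Lambda_t+c\eta\sum_{k=t_0}^{t-1}w_k^p+C\eta\Big(\bar\varepsilon^{\,p}-\sum_{k=t_0}^{t-1}\varepsilon_k^p\Big),
$$

stopped when $w_t>\delta_1$, is a nonnegative supermartingale. For small $\bar\varepsilon$ it starts below $\Lambda_{\min}/2$. With conditional probability at least $1/2$ it is never stopped, and then its convergence implies $\mathcal C$.

*Step 2: recovery from collapse.* Let $\mathcal T=\{D>\delta_2,\ \sigma\le\sigma_{\rm hi}\}$, where $\sigma_{\rm hi}\le\delta_2$ is a small constant. As $\sigma\to0$, we have $V^\pi(s)-Q^\pi(s,\mu_\theta(s))\to0$ uniformly. By Lemma 1 and equicontinuity, there is therefore $\Delta>0$ with the following property for small $\sigma_{\rm hi}$ and $\bar\varepsilon$. At every iterate in $\mathcal T$,

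$$
Q_t(s,a^*(s))-Q_t(s,\mu_\theta(s))\ge\Delta \tag{15}
$$

on some state ball of fixed radius.

Apply (9) with $b=\nu$ in every state, and Proposition 1(b) in this ball. After reducing $\sigma_{\rm hi}$, the cap is inactive and

$$
\mathbb E_t[\sigma_{t+1}^{-\nu}]\le\sigma^{-\nu}(1-2c\eta\sigma^\nu+C\eta\sigma^2)\le\sigma^{-\nu}-c\eta\qquad\text{on }\mathcal T.
$$

By optional stopping, the iterate leaves $\mathcal T$ in expected time at most $\sigma^{-\nu}/(c\eta)$. Any iterate outside $\mathcal T$ lies in $\mathcal B$ or has $\sigma>\sigma_{\rm hi}$.

The constants $\Delta$ and $\sigma_{\rm hi}$ do not depend on $\eta$. We now fix any $\eta\le\Delta/(2L^2)$ that is small enough for the preceding estimates.

*Step 3: reaching $\mathcal B$ from $\sigma>\sigma_{\rm hi}$.* We describe two kinds of update. Each occurs when the state falls in a ball of fixed radius and all $M$ samples fall in an action ball of fixed radius with a bounded center. By (4), their conditional probabilities are bounded below whenever $\sigma$ is bounded below.

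*Decreasing $D$.* Suppose the iterate is in $\mathcal T$ and $s$ satisfies (15). By the mean value theorem, some $a$ between $\mu_\theta(s)$ and $a^*(s)$ has $\nabla_aQ_t(s,a)^\top x\le-\Delta$. If all samples are close to $a$, then $g^\top x\le-\Delta/2$, and

$$
D_{t+1}^2\le D^2-\eta\Delta+\eta^2L^2\le D^2-\eta\Delta/2.
$$

*Decreasing $\Phi$.* Fix any $\sigma_{\rm lo}>0$ and suppose $\sigma\ge\sigma_{\rm lo}$. Lemma 1 gives a state with

$$
Q^\pi(s,a^*(s))-\mathbb E_{a\sim\pi}Q^\pi(s,a)\ge c\sigma_{\rm lo}^\nu.
$$

The action distributions are uniformly tight and $Q^\pi$ is bounded. Hence some action in a fixed bounded set is worse than $a^*(s)$ by at least half this amount. By equicontinuity, there are $\Delta',R'>0$, depending on $\sigma_{\rm lo}$, such that the following holds for small $\bar\varepsilon$ on a state ball of fixed radius. The function $q=Q_t(s,\cdot)$ satisfies $q(a')\le q(a^*(s))-\Delta'$ for some $a'$ with $\|a'-a^*(s)\|\le R'$.

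Set $\tau=\max\{1,R'^2/\Delta'\}$, and let $a$ minimize $q(a)+\|a-a^*(s)\|^2/(2\tau)$. The minimum is at most $q(a^*(s))-\Delta'/2$. Therefore

$$
a-a^*(s)=-\tau\nabla q(a),\qquad \Delta'/(2L)\le\|a-a^*(s)\|\le\tau L.
$$

If $A=a$, then $X=-\eta(\tau-\eta/2)\|g\|^2\le-\eta\Delta'^2/(8L^2\tau)$. Since $\nabla q$ is Lipschitz, half of this decrease persists when all samples lie in a small fixed ball about $a$. By (3), $\Phi$ then decreases by a fixed amount.

*Combining the updates.* Let $C_0$ bound the change of $\log\sigma$ in one step, and set

$$
N=\lceil2\operatorname{diam}(\Theta)^2/(\eta\Delta)\rceil,\qquad\sigma_{\rm lo}=\sigma_{\rm hi}e^{-C_0N}.
$$

Starting from $\sigma>\sigma_{\rm hi}$, decrease $\Phi$ until $\sigma<\sigma_{\rm lo}$. This takes boundedly many steps because $\log\sigma\le\Phi\le\operatorname{diam}(\Theta)^2/2$. Then decrease $D$ until $D\le\delta_2$. This takes at most $N$ steps, during which $\sigma\le\sigma_{\rm hi}$. The scale never falls below $\sigma_{\rm lo}e^{-C_0(N+1)}$. The whole sequence thus has conditional probability at least some constant $p_0>0$, and it ends in $\mathcal B$.

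*Step 4: probability one.* Steps 1–3 give $\mathbb P_t(\mathcal C)\ge p_0/2$ for every $t\ge n$. Lévy's zero–one law implies $\mathbb P(\mathcal C)=1$.

For a general critic, fix $n$ and modify the algorithm as follows. From the first $t\ge n$ with $\sum_{k=n}^t\varepsilon_k^p>\bar\varepsilon^{\,p}$ onward, use the exact critic. Since $\varepsilon_t$ is determined before iteration $t$, the argument above applies to this modified process. By Assumption 4, almost every original run coincides with its modification for some $n$. Hence $\mathbb P(\mathcal C)=1$ for the original process.

*Step 5: rates.* For the exact critic, take $p\in(2,\min\{4,M\nu\})$. In this step, constants may depend on $\eta$ and on the run. Eventually $w_t\le\delta_1$. By (11), the increments of $\Phi$ and $\Psi$ are then at most $C(w^2+Z^2)$ in absolute value. By (14), their conditional variances are $O(w_t^p)$ and hence summable. Their martingale parts therefore converge.

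Subtracting these parts gives sequences $\tilde\Phi_t,\tilde\Psi_t=\log\sigma_t+O(1)$. By Lemma 2, eventually

$$
\tilde\Phi_{t+1}\le\tilde\Phi_t-cw_t^2\le\tilde\Phi_t-c'e^{2\tilde\Phi_t},\qquad
\tilde\Psi_{t+1}\ge\tilde\Psi_t-Ce^{2\tilde\Psi_t}.
$$

The increments of $e^{-2\tilde\Phi_t}$ are thus bounded below by a positive constant, and those of $e^{-2\tilde\Psi_t}$ are bounded above. This proves $\sigma_t^{-2}\asymp t$. Summing the first inequality gives $\sum_{t\le T}w_t^2=O(\log T)$. Lemma 1 yields both bounds on the cumulative gaps. ∎

### B.2 Proof of Corollary 1

We use Theorem 1 of Lai and Wei (1982). Consider a linear regression with predictable regressors and bounded martingale-difference noise, whose Gram matrix has extreme eigenvalues $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$. If almost surely $\lambda_{\min}(t)\to\infty$ and $\log\lambda_{\max}(t)=o(\lambda_{\min}(t))$, then the least-squares error is almost surely $O\big(\sqrt{\log\lambda_{\max}(t)/\lambda_{\min}(t)}\big)$.

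Our regression has this form because $\mathbb E[\chi(s')\mid s,a]=W^\top\psi(s,a)$. The features are bounded, so $\lambda_{\max}(t)=O(t)$.

By linear independence, finitely many state–action pairs have feature vectors that form a basis. Choose disjoint neighborhoods of these pairs so small that any selection of one point from each has Gram matrix at least $cI$. By (4), each neighborhood is visited with conditional probability at least $c\sigma_t^\nu$. The projected models have uniformly bounded $\|Q_t(s,\cdot)\|_\star$, so Theorem 1 applies. Conditional Borel–Cantelli then gives

$$
\lambda_{\min}(t)=\Omega(t^{1-\nu/2}/\log^\nu t).
$$

Projection does not increase the coefficient error, which is therefore at most $t^{-(2-\nu)/4+o(1)}$.

The true and fitted policy-evaluation operators are $\gamma$-contractions. On bounded values they differ by at most a constant times the coefficient error. The same bound follows for their fixed points and, by smoothness of $\psi$, for $\varepsilon_t$. Assumption 4 thus holds for any $p\in(4/(2-\nu),M\nu)$, and Theorem 2 applies. ∎

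### B.3 Proof of Theorem 3

**Part (a).** Let $\alpha=\min\{\nu,2\}$, with $\alpha=2$ for Gaussian noise. Define

$$
\phi(a)=(1-\|a\|^2)_+^3,\qquad r(a)=\phi(a)+2\phi(a-a^*),
$$

where $\|a^*\|\ge4$ will be chosen large. Let $\Theta$ be the ball of radius $2\|a^*\|$ about the origin. Assumptions 1 and 2 hold with $\lambda=1$. Take $\eta\le\min\{1/96,1/\|a^*\|\}$. The constants below do not depend on $a^*$.

*Step 1: a supermartingale at the inferior peak.* Put

$$
\Phi^0=\log\sigma+\tfrac12\|\mu\|^2,\qquad f(a)=-a^\top\nabla\phi(a)=6\|a\|^2(1-\|a\|^2)_+^2.
$$

Then $0\le f\le1$ and $\|\nabla\phi\|^2\le6f$. By the computation in (3), the increment of $\Phi^0$ is at most $-\eta f(A)/2$ when $\|A-a^*\|\ge1$, and at most $C\eta\|a^*\|$ otherwise.

On $\mathcal R=\{\|\mu\|\le1/4,\ \sigma\le1/8\}$, we have

$$
\mathbb P_t(\|A-a^*\|<1)\le C\sigma^\alpha\|a^*\|^{-d-\alpha},\qquad
\mathbb E_t[f(A)]\ge c(\|\mu\|^2+\sigma^\alpha).
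$$

The first bound holds because the noise density is $O(\|\xi\|^{-d-\alpha})$. For the second, the event that all samples satisfy $1\le\|\xi_m\|\le2$ and $\xi_m^\top\mu\ge0$ contributes $c(\|\mu\|^2+\sigma^2)$. If $\alpha<2$, then $M=1$, and (4) also gives $\mathbb E_t[f(A)]\ge c\sigma^\nu$.

Since $1-d-\alpha<0$, we can fix $\|a^*\|$ so large that $U=e^{\alpha\Phi^0}$ satisfies

$$
\mathbb E_t[U_{t+1}]\le U-c\eta\,\sigma^\alpha(\|\mu\|^2+\sigma^\alpha)\qquad\text{on }\mathcal R.
$$

Start in $\mathcal R$ and let $\tau$ be the exit time. Then

$$
\mathbb E\sum_{t<\tau}\sigma_t^\alpha(\|\mu_t\|^2+\sigma_t^\alpha)\le C\sigma_0^\alpha/\eta. \tag{16}
$$

*Step 2: the exit probability.* By the maximal inequality, exit through $\sigma>1/8$ has probability at most $C\sigma_0^\alpha$. The location moves by at most $12\eta\le1/8$ per step, so any other exit starts from $\|\mu\|\ge1/8$.

Suppose that $\|\mu\|\in[1/8,1/4]$ and all samples are within $1/16$ of $\mu$. Then $g=-\kappa A$ with $0<\kappa\le6$, and $\|A-\mu\|\le\|\mu\|/2$. Hence

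$$
\|\mu_{t+1}\|^2\le\|\mu\|^2\big(1-\eta\kappa+\tfrac94\eta^2\kappa^2\big)\le\|\mu\|^2.
$$

The conditional probability of exit through the location is therefore at most $C\sigma^\alpha\mathbf 1\{\|\mu\|\ge1/8\}\le C'\sigma^\alpha\|\mu\|^2$. By (16), $\mathbb P(\tau<\infty)\le C\sigma_0^\alpha/\eta$, which is below $1/2$ for small $\sigma_0$. On $\{\tau=\infty\}$, (16) gives $\sigma_t\to0$ almost surely, and hence $\limsup V^{\pi_t}\le1$.

*Step 3: arbitrary initialization.* Suppose all samples fall within $1/10$ of $\mu/(2\|\mu\|)$, using any direction if $\mu=0$. Then $\Phi^0$ decreases by at least $c\eta$. If $\|\mu\|\ge1/8$, then $\|\mu\|^2$ also decreases by at least $c\eta$. Otherwise $\|\mu_{t+1}\|\le1/4$. Finitely many such updates lead into $\mathcal R$ with an arbitrarily small scale, and they have positive probability. Steps 1 and 2 then apply.

**Part (b).** Let $\mathcal E$ be the event of convergence to $(a^*,0)$. There is a ball on which $\|\nabla r\|\ge c$. By (4), all samples fall in it with conditional probability at least $c\sigma_t^{M\nu}$. When $w_t\le\delta_1$, this moves the location by at least $c\eta$, which happens only finitely often on $\mathcal E$. Conditional Borel–Cantelli gives $\sum_t\sigma_t^{M\nu}<\infty$ almost surely on $\mathcal E$.

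Since $M\nu\le2$, integrating the tail of $\zeta$ gives $v^2\le C\sigma^{M\nu}(1+\log(1/\sigma))$. Choose $C_1$ so that $\Xi=C_1-\Psi\ge1+\log(1/\sigma)$. The increments of $\Xi$ are bounded, so Lemma 2(i) implies

$$
\mathbb E_t[\Xi_{t+1}]\le(1+C\sigma_t^{M\nu})\,\Xi_t+C\,\mathbf 1\{w_t>\delta_1\}.
$$

Robbins and Siegmund (1971) proved the following. If nonnegative adapted processes satisfy $\mathbb E_t[\Xi_{t+1}]\le(1+a_t)\Xi_t+b_t$, then $\Xi_t$ has a finite limit almost surely on $\{\sum_t(a_t+b_t)<\infty\}$. Thus $\Xi_t$ has a finite limit almost surely on $\mathcal E$. But $\sigma_t\to0$ forces $\Xi_t\to\infty$, so $\mathbb P(\mathcal E)=0$. ∎

### B.4 Proof of Theorem 4

*Step 1: contraction toward the optimum.* The direction $(a^*-\mu,-\sigma)$ is feasible, and the derivative of $J^M$ along it is $-\mathbb E[g^\top z]$. Define $U_j=\{r>V^*-j\Delta\}$ for $j=1,2$, with $\Delta>0$ so small that $U_2$ lies within distance $\delta_0$ of $a^*$. Then $g^\top z\le0$ on $U_2$, $g^\top z\le-c$ on $U_2\setminus U_1$, and $g^\top z\le C$ everywhere. In this proof, constants are independent of $M$.

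The best sample lies outside $U_j$ with probability $\pi(U_j^c)^M$. Therefore

$$
-\mathbb E[g^\top z]\ge c\,\pi(U_1^c)^M-(c+C)\,\pi(U_2^c)^M.
$$

By Bernoulli's inequality, this is positive if $M\pi(U_2\setminus U_1)/\pi(U_2^c)>C/c$. The set $U_2\setminus U_1$ has nonempty interior, so (4) gives $\pi(U_2\setminus U_1)\ge c\sigma^\nu$. The derivative is thus positive whenever $M\sigma^\nu\ge K$, for a suitable constant $K$.

If $\mu\in U_1$, its distance to $U_2^c$ is at least $\Delta/L$, so $\pi(U_2^c)\le C\sigma^\nu$. In that case the derivative is positive for every $\sigma$ once $M$ is large.

*Step 2: enlargement of the scale.* The remaining case is $\mu\notin U_1$ and $M\sigma^\nu<K$. As $M\to\infty$, these scales tend to zero uniformly, while $(1-C_\Delta\sigma^\nu)^M$ stays bounded below. By (8), $\partial_{\log\sigma}J^M>0$ for all large $M$. This direction is feasible because $\sigma<1$.

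*Step 3: the flow.* In the coordinates $(\mu,\log\sigma)$, the function $J^M$ is bounded and has a bounded, continuous gradient. Along the projected flow, it increases at a rate equal to the squared speed. By Steps 1 and 2, continuity, and compactness, the speed is bounded below on $\Theta\times[\kappa,1]$ for every $\kappa>0$. The flow therefore spends finite time in each such set. Since its speed is bounded, $\sigma\to0$.

It follows that $r(\mu)$ converges to the monotone limit of $J^M$. If this limit were below $V^*$, Proposition 1(b) would make $\sigma$ eventually increasing, a contradiction. Thus $r(\mu)\to V^*$, and Assumption 2 gives $\mu\to a^*$. ∎
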